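# A Dichotomy for Bag Equivalence of Conjunctive Queries in Presence of Weakly Acyclic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of deciding whether two conjunctive (CQ) queries return the same bag of answers on all finite databases that satisfy a fixed set $\Sigma$ of embedded dependencies. Each stored relation may be declared a set or a bag, so both bag and bag-set semantics are covered.

We prove that for every weakly acyclic $\Sigma$, the problem is either solvable in polynomial time or equivalent to graph isomorphism. The first case holds if every database satisfying $\Sigma$ is *balanced*, in the sense of counting constraint satisfaction, and the second holds otherwise. The same condition separates polynomial-time from #P-hard computation of answer multiplicities, with query and database both given as input.

For functional dependencies with nonempty left-hand sides, we give a syntactic test for the condition. For full dependencies with constants, we show that it is undecidable. As a by-product, isomorphism of the finite models of any finite set of relational universal Horn sentences is either in polynomial time or equivalent to graph isomorphism.

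## 1 Introduction

An optimizer may replace one query by another only if the two are equivalent. For CQ queries under set semantics, Chandra and Merlin [8] showed that equivalence is NP-complete. SQL retains duplicates, however. Chaudhuri and Vardi [9] showed that equivalence then amounts to isomorphism of the queries, so it has the complexity of graph isomorphism (GI).

Stored data usually satisfies dependencies, and optimizers exploit them through the chase [14]. Chirkova and Genesereth [11] developed this approach for bag and bag-set semantics. Their tests apply the chase steps that preserve multiplicities and then compare the results up to isomorphism. They observe that for fixed weakly acyclic dependencies the first phase takes polynomial time. They do not analyze the second phase.

The dependencies matter in that phase too, since they restrict the structures to be compared. One key can turn those structures into forests with a few cycles, while another leaves room for arbitrary graphs. We therefore ask: *which dependencies make equivalence of SQL queries easy?*

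One might expect many different behaviors. Isomorphism of bounded-degree graphs is tractable but defeats color refinement of every fixed dimension [7]. Isomorphism of groups is known neither to be tractable nor to be as hard as GI. For graph classes with finitely many forbidden induced subgraphs, a dichotomy has been conjectured [24]. We show that weakly acyclic dependencies allow just two outcomes: either color refinement of a fixed dimension decides equivalence, or the problem is as hard as GI.

**Our contributions**

- We prove that for each fixed weakly acyclic $\Sigma$, equivalence is in polynomial time if $\Sigma$ is *balanced* and is GI-complete otherwise (Section 4).
- In preparation, we reduce equivalence under such $\Sigma$ to isomorphism of two databases that themselves satisfy $\Sigma$ (Section 5). The tests of [11] cannot serve here, because they miss some equivalences.
- We show that one unbalanced database suffices for GI-hardness, even for Boolean queries and without any assumption on chase termination (Section 6.1).
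- We show that balance and a polynomial bound on the chase together force a majority property, which makes color refinement complete (Section 6.2). We derive dichotomies for computing multiplicities and for isomorphism in relational universal Horn classes (Section 6.3).
- We characterize the balanced sets of functional dependencies with nonempty left-hand sides, and prove balance undecidable for full dependencies with constants (Section 7).

The two cases of the dichotomy differ in complexity only if GI is not in polynomial time. The best known bound for GI is quasipolynomial [1].

## 2 Preliminaries

### 2.1 The Basics

A *schema* is a finite set of relation symbols of positive arity. Attributes, variables and constants have *sorts*, which atoms must respect. A single sort gives the usual untyped setting.

A *CQ query* has the form $Q(\bar X)\ \text{:-}\ \alpha_1,\dots,\alpha_m$ with $m\ge1$. Subgoals may repeat, and every head variable occurs in a subgoal. The query is *Boolean* if its head is empty. Queries and dependencies may contain constants.

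A *database* $D$ has finitely many elements and gives each fact $f$ a multiplicity $D(f)\in\mathbb N$. The fact holds if $D(f)>0$. Homomorphisms and satisfaction of dependencies depend only on which facts hold, whereas isomorphisms must preserve multiplicities.

We regard the finitely many constants under discussion as distinct elements of every database, even if they occur in no fact. Homomorphisms fix them. In a direct product, the constant $c$ is the element $(c,c)$.

### 2.2 Bag and Bag-Set Semantics

The multiplicity of a tuple $\bar a$ in the answer to $Q$ on $D$ is
$$Q^D(\bar a)=\sum_{g:\ g(\bar X)=\bar a}\ \prod_{i=1}^m D(g(\alpha_i)),$$
where $g$ ranges over assignments to the variables of $Q$. We call $\bar a$ an *answer* if $Q^D(\bar a)>0$.

As in [11], the schema declares some relations to be *set valued*: their facts have multiplicity at most one. The other relations are *bag valued*. Bag-set semantics is the case where all relations are set valued.

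### 2.3 Dependencies and Chase

A set $\Sigma$ of embedded dependencies is a finite set of egds $\phi\to X=Y$ and tgds
$$\sigma:\ \phi(\bar X,\bar Y)\to\exists\bar Z\ \psi(\bar X,\bar Z).$$
Here $\phi$ and $\psi$ are conjunctions of relational atoms, and $\bar X$ lists the variables they share. Egds, and tgds with empty $\bar Z$, are called *full*. A database is *legal* if it satisfies $\Sigma$ and the set-valuedness declarations. We write $Q\equiv_\Sigma Q'$ if $Q^D=Q'^D$ for every legal $D$.

For each tgd and each occurrence in $\phi$ of a variable $X\in\bar X$, draw edges from the attribute of that occurrence to the attributes at which $X$ occurs in $\psi$. Also draw *special* edges from it to the attributes at which $\bar Z$ occurs. The set $\Sigma$ is *weakly acyclic* if no cycle contains a special edge.

**Theorem 2.1** (Fagin et al. [17]). *For fixed weakly acyclic $\Sigma$, every chase sequence from a query $Q$ has length polynomial in the size of $Q$. The chase either fails, by equating distinct constants, or ends in a database satisfying $\Sigma$.*

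Constants in $\Sigma$ do not affect the bound, since they can be supplied by unary relations that occur on no right-hand side.

## 3 Problem Statement

Fix a schema, including its set-valuedness declarations, and a set $\Sigma$ of dependencies. The problem $\mathrm{EQ}(\Sigma)$ takes two CQ queries with the same head sorts and asks whether $Q\equiv_\Sigma Q'$. Our goal is to determine its complexity for each weakly acyclic $\Sigma$.

A problem is *GI-complete* if it is equivalent to GI under polynomial-time many-one reductions.

A `COUNT(*)` query with grouping attributes $\bar X$ lists the nonzero numbers $Q^D(\bar a)$. Hence $\mathrm{EQ}(\Sigma)$ is also the equivalence problem for these aggregate queries.

## 4 Balanced Dependencies

### 4.1 Motivating Example

Consider a query $Q(\bar X,\bar Y)$ whose head is divided into two nonempty parts. Its answer on $D$ is a matrix with entries $Q^D(\bar a,\bar b)$. The shape of these matrices governs the complexity of equivalence.

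**EXAMPLE 4.1.** Let stores, products and listings be three sorts, and consider these weakly acyclic dependencies under bag-set semantics:

- $\sigma_1$: $\mathit{listing}(L,S,P)\to \mathit{store}(S)\wedge \mathit{product}(P)$.
- $\sigma_2$: $L$ is a key of $\mathit{listing}$.
- $\sigma_3$: $(S,P)$ is a key of $\mathit{listing}$.
- $\sigma_4$: $\mathit{store}(S)\wedge \mathit{product}(P)\to\exists L\ \mathit{listing}(L,S,P)$.

In a constant-free query, identify the variables that the keys force to be equal. A satisfying assignment is then a free choice of a store for each store variable and a product for each product variable. Each part of the head encodes some of these choices. A matrix entry equals a fixed number if the two parts agree on their common choices, and is zero otherwise. So the matrix splits into constant blocks.

Now take $Q(S,P)\ \text{:-}\ \mathit{listing}(L,S,P)$. Without $\sigma_4$, its matrix can be $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Without $\sigma_3$, it can be $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The latter matrix also arises if we keep all four dependencies but let $\mathit{listing}$ be bag valued.

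By Theorem 4.1 below, equivalence is in polynomial time in the original setting and is GI-complete in each of the three variants. □

### 4.2 The Dichotomy

A nonnegative matrix is *block-rank-1* if any two rows either have disjoint supports or are positive multiples of each other. Equivalently, its nonzero entries form positive rank-one blocks on disjoint sets of rows and columns. In particular, any two rows have equal or disjoint supports. We call this last property *rectangularity*.

**Definition 4.1 (Balance).** A database $D$ is *balanced* if the matrix $Q^D$ is block-rank-1 for every constant-free CQ query $Q(\bar X,\bar Y)$ with distinct head variables. A set $\Sigma$ is *balanced* if all legal databases are balanced. □

The condition on a single database is due to Cai, Chen and Lu [6], who build on [4, 16].

**Theorem 4.1 (Dichotomy).** *Let $\Sigma$ be weakly acyclic.*

1. *If $\Sigma$ is balanced, then $\mathrm{EQ}(\Sigma)$ is in polynomial time.*
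2. *Otherwise $\mathrm{EQ}(\Sigma)$ is GI-complete, already for constant-free Boolean queries.*

The proof occupies Sections 5 and 6.

## 5 Reducing Equivalence to Isomorphism

### 5.1 Why Not Sound Chase?

The sound chase of [11] applies only those steps that preserve multiplicities. This can hide an equivalence.

**EXAMPLE 5.1.** Under bag-set semantics, let $\Sigma$ consist of $r(X)\to\exists Y\,s(X,Y)$ and $s(X,Y)\to t(X)$. The queries
$$Q(X)\ \text{:-}\ r(X)\qquad\text{and}\qquad Q'(X)\ \text{:-}\ r(X),t(X)$$
are equivalent. Only the first tgd applies to them, and that step is unsound because $Y$ need not be unique. The sound chase therefore leaves two nonisomorphic queries. Thus the only-if direction of [11, Theorem 6.2] fails. □

### 5.2 Chase with Witnesses

We apply all the tgds and record the values chosen, as in the Skolem chase [22].

Let $\sigma$ be a tgd with existential variables. A *trigger* in a legal database $D$ is a pair $(\sigma,\bar b)$ such that $\exists\bar Y\,\phi(\bar b,\bar Y)$ holds. A *witness* for it is a tuple $\bar d$ such that $\psi(\bar b,\bar d)$ holds. A *witness function* selects one witness for each trigger. If $D$ and $D'$ have witness functions $t$ and $t'$, a homomorphism $h:D\to D'$ *respects witnesses* if
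$$h(t(\sigma,\bar b))=t'(\sigma,h(\bar b))$$
for all triggers of $D$.

For each such $\sigma$, add an atom $w_\sigma(\bar X,\bar Z)$ over a new relation to its right-hand side. Add egds stating that $\bar X$ determines $\bar Z$ in $w_\sigma$. No tgd has $w_\sigma$ on its left-hand side, so weak acyclicity is preserved.

Chase $Q$ with the enlarged set. If the chase succeeds, we obtain a database $U$ over the original schema, a homomorphism $\eta:Q\to U$, and a witness function $s$ on $U$ given by the relations $w_\sigma$.

**Lemma 5.1.** *Let $D$ be legal, with witness function $t$. If the chase fails, there is no homomorphism $Q\to D$. Otherwise every homomorphism $Q\to D$ equals $h\circ\eta$ for exactly one witness-respecting $h:U\to D$.*

*Proof.* Follow the chase. At a tgd step, the new elements can and must be sent to the witness selected by $t$. At an egd step, the two terms already have the same image, because $D$ is legal and $t$ is a function. □

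For a fact $f$ of $U$ over a bag-valued relation, let $\mu(f)$ be the number of subgoals that $\eta$ sends to $f$. For the other facts let $\mu(f)=0$. Let $U_Q$ be $U$ with multiplicities $1+\mu(f)$, and let $\bar u_Q$ be the image of the head of $Q$. The database $U_Q$ is legal and is computable in polynomial time.

**Theorem 5.1.** *Let $\Sigma$ be weakly acyclic, and suppose that the chase succeeds on $Q$ and $Q'$. Then $Q\equiv_\Sigma Q'$ iff $(U_Q,\bar u_Q)\cong(U_{Q'},\bar u_{Q'})$.*

The proof is in Appendix A. The isomorphism is not required to respect witnesses. This is essential for us, because balance of $\Sigma$ says nothing about the relations $w_\sigma$.

If the chase fails on one query, the queries are equivalent iff it fails on both. Isomorphism of finite relational structures, with labeled facts and distinguished elements, reduces to GI through incidence graphs. Hence $\mathrm{EQ}(\Sigma)$ reduces to GI for every weakly acyclic $\Sigma$.

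## 6 Complexity of the Equivalence Test

### 6.1 Unbalanced Dependencies

**Theorem 6.1.** *Let $D$ be a fixed unbalanced database. From graphs $G$ and $H$ one can compute in polynomial time constant-free Boolean CQ queries $P_1$ and $P_2$, both nonzero on $D$, such that:*

- *if $G\cong H$, then $P_1$ and $P_2$ are isomorphic;*
- *otherwise $P_1^D\ne P_2^D$.*

*Proof.* GI is GI-complete on regular graphs [3]. We may therefore assume that $G$ and $H$ are both $d$-regular on $n\ge2$ vertices, with $V(H)=[n]$.

**Step 1: a positive matrix.** Some query has a matrix $M$ on $D$ with two linearly independent rows whose supports intersect. Let $B$ be the connected component containing these rows in the graph of positive entries of $MM^{\mathsf T}$. Put
$$K=(MM^{\mathsf T})^{|B|}.$$
This is the matrix of a query $\kappa(\bar X,\bar X')$, formed by chaining copies of the given query in alternating directions. The query $\kappa$ has an automorphism that exchanges $\bar X$ and $\bar X'$.

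On $B\times B$, the matrix $K$ is entrywise positive, positive semidefinite, and of rank at least two. It vanishes between $B$ and its complement. Group the members of $B$ into *classes* with proportional rows of $K$. There are at least two classes.

**Step 2: separating the classes.** For $\gamma\in\mathbb Z^B$ with $\sum_c\gamma_c=0$, the function
$$\rho(x)=\prod_{c\in B}K(x,c)^{\gamma_c}$$
is constant on each class. If $x$ and $x'$ lie in different classes, the vector $(\log K(x,c)-\log K(x',c))_c$ is not constant. So the equation $\rho(x)=\rho(x')$ confines $\gamma$ to a proper subspace of the hyperplane $\sum_c\gamma_c=0$. Finitely many proper subspaces cannot cover the integer points of that hyperplane.

Fix $\gamma$ so that $\rho$ separates all classes. There are then lists $\bar c,\bar c'\in B^\ell$ with
$$\rho(x)=\frac{\prod_{j}K(x,c_j)}{g(x)},\qquad\text{where } g(x)=\prod_jK(x,c'_j).$$
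Let $a$ and $b$ represent the classes with the largest and second largest values of $\rho$. Since their rows are not proportional, the Cauchy–Schwarz inequality gives
$$\lambda:=K(a,a)K(b,b)/K(a,b)^2>1.$$
Choose an integer $t=O(n\log n)$ with $\lambda^t>n^n$, and put $L=(n+1)^{|B|}$.

**Step 3: the queries.** For $F\in\{G,H\}$, form the modular product of $F$ and $H$. Its vertex set is $V(F)\times[n]$. It joins $(v,i)$ to $(w,j)$ when $v\ne w$, $i\ne j$, and
$$vw\in E(F)\iff ij\in E(H).$$
This graph is regular of degree $\Delta=d^2+(n-1-d)^2$. Call $V(F)\times\{i\}$ its $i$th *column*. It has a clique with one vertex in each column iff $F\cong H$.

Replace each edge by $t$ parallel edges. For each $i$, add $L\ell$ *ports*, each joined to every vertex of column $i$. Turn this multigraph into a query $Q_F$ with a tuple of variables for each vertex, a copy of $\kappa$ for each edge, and the ports as its head. Write $Z_F=Q_F^D$.

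Let $[F,F']$ be the Boolean query obtained by joining $Q_F$ and $Q_{F'}$ on their ports. Its value on $D$ is the inner product $\langle Z_F,Z_{F'}\rangle$. Using disjoint variables for the two factors, define
$$P_1=[G,G]\wedge[H,H],\qquad P_2=[G,H]\wedge[G,H].$$
Both have polynomial size. Both are nonzero on $D$, because $K$ is positive on $B\times B$. If $G\cong H$, they are isomorphic.

**Step 4: recovering an isomorphism.** Suppose that $P_1^D=P_2^D$. This is the equality case of Cauchy–Schwarz, so $Z_G=\theta Z_H$ for some $\theta>0$.

For $\bar j\in\{0,\dots,L\}^n$, fill the ports of column $i$ with $j_i$ copies of $\bar c$ and $L-j_i$ copies of $\bar c'$. Only assignments $\xi:V(F)\times[n]\to B$ then contribute to $Z_F$. Let $R$ be the set of products of $n$ values of $\rho$, so that $|R|\le L$. Then
$$Z_F(\bar j)=\sum_{\bar r\in R^n}W_F(\bar r)\prod_i r_i^{\,j_i}.$$
Here $W_F(\bar r)$ is the sum of
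$$\prod_{\text{edges }xy}K(\xi(x),\xi(y))^t\ \prod_{\text{vertices }x} g(\xi(x))^L$$
over those $\xi$ with $\prod_v\rho(\xi(v,i))=r_i$ for all $i$; the products range over the modular product. A tensor power of a Vandermonde matrix with distinct nodes is invertible, so $W_G=\theta W_H$.

On the two chosen classes, write each row $x$ as $m(x)$ times the row of its representative $\hat x\in\{a,b\}$. Then $K(x,y)=m(x)m(y)K(\hat x,\hat y)$. Once the class of every vertex is fixed, summing over the value of a vertex contributes the factor $\sum_x m(x)^{t\Delta}g(x)^L$, taken over its class. This factor depends only on the class.

First take every $r_i=\rho(a)^n$. All vertices must lie in the class of $a$. So $W_G(\bar r)=W_H(\bar r)>0$, and hence $\theta=1$.

Next take every $r_i=\rho(a)^{n-1}\rho(b)$. Each column must have exactly one vertex in the class of $b$ and all others in the class of $a$. Let $T$ be the set of these $n$ vertices, and let $e(T)$ count the edges inside $T$. By regularity, $n\Delta-2e(T)$ edges leave $T$, and $n^2\Delta/2-n\Delta+e(T)$ edges avoid it. Thus
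$$W_F(\bar r)=C\sum_T\lambda^{t\,e(T)},$$
with the same $C>0$ for both choices of $F$.

For $F=H$, the sum is at least $\lambda^{t\binom n2}$. If $G\not\cong H$, the sum for $F=G$ is at most $n^n\lambda^{t(\binom n2-1)}$, which is smaller. Since $W_G=W_H$, we conclude that $G\cong H$. □

Applying the theorem to an unbalanced legal database gives GI-hardness for any unbalanced $\Sigma$. With Theorem 5.1, this proves Theorem 4.1(2).

### 6.2 Balanced Dependencies

A balanced database can express linear equations over a finite field, which are the standard obstacle to color refinement [7]. The next lemma removes this obstacle when *all* legal databases are balanced and the chase is small.

**Definition 6.1 (Majority property).** A database has the *majority property* if the following holds for every constant-free CQ query $R(X,Y,\bar Z)$ with distinct head variables. Whenever $(a',b,\bar c)$, $(a,b',\bar c)$ and $(a,b,\bar c')$ are answers, so is $(a,b,\bar c)$. □

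**Lemma 6.1.** *If $\Sigma$ is weakly acyclic and balanced, then every legal database has the majority property.*

*Proof.* Suppose that the property fails on a legal $D$, for $R$ and tuples as above. We construct queries whose chase is too large. Define, expanding bodies with fresh variables,
$$S(X_0,X,Y,Y')\ \text{:-}\ R(X,Y,\bar Z),\ R(X_0,Y',\bar Z),$$
$$P_n(X_0,\dots,X_n,Y_0,Y_n)\ \text{:-}\ \bigwedge_{i=1}^n S(X_0,X_i,Y_{i-1},Y_i).$$

By rectangularity, $S(a,a,y,y')$ holds in $D$ iff the rows $(a,y)$ and $(a,y')$ of $R^D$ have the same nonempty support. This is an equivalence relation on a set that contains $b$ and $b'$. The class $[b]$ does not contain $b'$, since column $\bar c$ distinguishes the two rows. Moreover, $S(a,a',b,b')$ holds.

Evaluate $P_n$ on $D$ with $X_0=a$ and $Y_0=b$.

(i) If $X_1=\dots=X_n=a$, the possible values of $Y_n$ are exactly the members of $[b]$.

(ii) If one $X_i$ is $a'$ and the others are $a$, then $b'$ is a possible value. By rectangularity, no member of $[b]$ is possible.

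Take variables $V_0,\dots,V_n$. For $I\subseteq[n]$, let $\bar V^I$ be $(V_0,\dots,V_n)$ with each $V_j$, $j\notin I$, replaced by $V_0$. Let $Q_n$ be the Boolean conjunction of
$$P_n(\bar V^I,Y_0,Y^I)\qquad\text{for } I=\emptyset,\{1\},\dots,\{n\}.$$
Its size is $O(n^2)$.

For $i\in[n]$, send $Y_0$ to $b$, $V_i$ to $a'$, and every other $V_j$ to $a$. By (i) and (ii), this extends to a homomorphism $Q_n\to D$. By Lemma 5.1, the chase of $Q_n$ succeeds and we obtain a homomorphism $h_i:U_{Q_n}\to D$. We name elements of $U_{Q_n}$ by the variables mapped to them.

We claim that for *every* $I\subseteq[n]$, some element $y^I$ satisfies $P_n(\bar V^I,Y_0,y^I)$ in $U_{Q_n}$. This holds for $|I|\le1$. For larger $I$, pick $i\in I$, project away $Y_n$, and use $X_i$ as the column variable. The row for $\emptyset$ contains both $V_0$ and $V_i$ in its support. By induction, the row for $I\setminus\{i\}$ contains $V_0$. Since $U_{Q_n}$ is legal, it is balanced, so this row also contains $V_i$. This proves the claim.

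By (i) and (ii), $h_i(y^I)\in[b]$ iff $i\notin I$. Hence the $2^n$ elements $y^I$ are distinct. For large $n$ this contradicts Theorem 2.1. □

Let $r\ge2$ bound the arities in the schema, and put $k=r+1$. The following algorithm applies Weisfeiler–Leman refinement [7] to $k$-tuples.

> **Algorithm Balanced-Equivalence$(Q,Q')$**
>
> 1. Compute $U_Q$ and $U_{Q'}$. If either chase fails, accept iff both fail.
> 2. Color each $k$-tuple of either database by the sorts of its entries, their equalities with each other and with the head entries and constants, and the multiplicities of all facts formed from them.
> 3. Recolor each tuple $\bar a$ by its old color together with, for each position $i$, the multiset of colors of $\bar a[i\mapsto e]$ as $e$ ranges over its database. Repeat until the joint partition is stable.
> 4. Accept iff each color occurs equally often in the two databases.

The algorithm runs in polynomial time and accepts when the chase results are isomorphic. Appendix B proves the converse, in the following form.

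**Proposition 6.1.** *Steps 2–4 decide isomorphism of balanced databases that have the majority property, with or without distinguished elements. On such databases, $Q^D(\bar a)$ is computable in time polynomial in the sizes of $Q$ and $D$.*

If $\Sigma$ is weakly acyclic and balanced, the proposition applies to $U_Q$ and $U_{Q'}$ by Lemma 6.1. Together with Theorem 5.1, this proves Theorem 4.1(1).

### 6.3 Two Consequences

**Corollary 6.1.** *Let $\Sigma$ be weakly acyclic. Computing $Q^D(\bar a)$ from a CQ query $Q$, a legal database $D$ and a tuple $\bar a$ is in polynomial time if $\Sigma$ is balanced, and is #P-hard otherwise.*

*Proof.* The first claim follows from Lemma 6.1 and Proposition 6.1. Bulatov and Grohe [5] show that if a symmetric nonnegative integer matrix $K$ is not block-rank-1, then computing $\sum_\xi\prod_{uv\in E(G)}K(\xi(u),\xi(v))$ from a graph $G$ is #P-hard. For the matrix $K$ in Theorem 6.1 and a graph without isolated vertices, this sum is the value of a Boolean query with one copy of $\kappa$ per edge. □

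**Corollary 6.2.** *Let $\mathcal K$ be the class of finite models of a finite set of universal Horn sentences over a finite relational vocabulary. Isomorphism on $\mathcal K$ is in polynomial time or is GI-complete.*

*Proof.* Add a unary relation $\mathit{dom}$, with tgds that put all entries of all facts into it. Guard the variables of each Horn clause by $\mathit{dom}$, and eliminate equalities in premises by substitution. Give negative clauses the conclusion $0=1$, using constants of a new sort. Declare all relations set valued. The resulting $\Sigma$ is full, hence weakly acyclic.

Apart from the two constants, the successful chase results of constant-free Boolean queries are members of $\mathcal K$. Conversely, each nonempty member is the chase result of the query listing its facts. By Theorem 5.1, isomorphism on $\mathcal K$ is interreducible with $\mathrm{EQ}(\Sigma)$ on satisfiable constant-free Boolean queries. Now apply Theorem 4.1(1) or Theorem 6.1. □

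## 7 Recognizing Balanced Dependencies

### 7.1 Functional Dependencies

Let $\Sigma$ consist of functional dependencies (fds) with nonempty left-hand sides. For attributes $A,B$ of one relation, write $A\ge B$ if $\Sigma$ implies $A\to B$. A *level* is a class of attributes that determine each other. A level is *marked* if some level lies strictly below it.

The *level graph* is a bipartite multigraph on the levels and the sorts. It has one edge for each attribute, joining the level of that attribute to its sort. Two parallel edges count as a cycle.

**Theorem 7.1.** *Whichever relations are set valued, a set of fds with nonempty left-hand sides is balanced iff*

(a) *the levels of each relation are linearly ordered, and*

(b) *each component of the level graph that contains a marked level is a tree with exactly one marked level.*

The proof is in Appendix C.

**EXAMPLE 7.1.** A relation with three attributes of different sorts and the fds $\mathit{employee}\to \mathit{department}\to \mathit{site}$ has a polynomial-time equivalence problem. With only the key $\mathit{employee}$, the problem is GI-complete.

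Over one sort, the problem is in polynomial time for one partial function, or for any number of partial injections. It is GI-complete for a partial function together with a partial injection. □

### 7.2 Full Dependencies

Balance of a single database is decidable [6]. For dependencies, no test like Theorem 7.1 exists in general.

**Theorem 7.2.** *Under bag-set semantics, it is undecidable whether a given set of full dependencies, with constants and over a given schema, is balanced.*

The proof is in Appendix D.

## 8 Related Work

The setting, including the mixture of set- and bag-valued relations, is that of Chirkova and Genesereth [11], which extends the dependency-free theory of [9]. Cohen [12] recently studied queries that combine set and bag operations, under keys and acyclic foreign keys. For her class of key-anchorable queries she proves bounds on counterexample size and NP-completeness. Bag *containment* of CQ queries has recently been shown undecidable even without dependencies [10, 25]. We know of no earlier classification of bag equivalence according to the fixed set of dependencies.

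The closest isomorphism classification we know is that of Kučera and Trnková [20] for varieties of unary algebras. Schweitzer [24] proves a dichotomy for all but finitely many graph classes with two forbidden induced subgraphs. Corollary 6.2 concerns a different family of classes: it requires Horn axioms, but allows any finite number of them over any relational vocabulary.

Balance comes from the dichotomies for counting constraint satisfaction [4, 6, 16], which concern evaluation on one fixed structure. The reconstruction of a matrix from its marginals in Appendix B follows Dyer and Richerby [16]. The passage from majority to local consistency is classical [2, 18]. Lemma 6.1 is a counterpart, for the chase, of the familiar fact that modules have exponentially large free algebras.

The homomorphism-counting arguments in Appendices A and B adapt that of Lovász [21]; see [13] for general versions. Theorem 6.1 combines thickening and interpolation, as used in [5, 15], with the clique formulation of isomorphism [19].

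## Appendix A: Proof of Theorem 5.1

We use $U,s,\eta,\mu$ from Section 5.2, write $\bar u=\bar u_Q$, and use primes for $Q'$.

**If.** Let $D$ be legal, and let $N_\sigma(\bar c)\ge1$ be the number of witnesses for its trigger $(\sigma,\bar c)$. We prove that
$$Q^D(\bar a)=\sum_{\substack{h:U\to D\\ h(\bar u)=\bar a}}\ \prod_{f}D(h(f))^{\mu(f)}\prod_{(\sigma,\bar b)}\frac1{N_\sigma(h(\bar b))}.\tag{1}$$
The sum is over all homomorphisms, and the products are over the facts and the triggers of $U$. The right-hand side depends only on the isomorphism type of $(U_Q,\bar u)$, so (1) suffices.

The direct product $U\times D$, with multiplicities one, is legal. Its triggers are the pairs of triggers $(\sigma,\bar b)$ of $U$ and $(\sigma,\bar c)$ of $D$. Independently for each pair, choose a uniformly random witness $\bar d$ for $(\sigma,\bar c)$. Select $(s(\sigma,\bar b),\bar d)$ as the witness in the product. The projection onto $U$ then respects witnesses.

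Say that a homomorphism $h:U\to D$ *survives* if $(\mathrm{id},h):U\to U\times D$ respects witnesses. Distinct triggers of $U$ have distinct images under $(\mathrm{id},h)$. Hence the probability that $h$ survives is the last product in (1).

For every outcome, $h\mapsto h\circ\eta$ is a bijection from the surviving homomorphisms onto the homomorphisms $g:Q\to D$. Indeed, by Lemma 5.1, $(\eta,g)$ extends uniquely to a witness-respecting map $U\to U\times D$. Its first component is the identity, by uniqueness again.

Thus $Q^D(\bar a)$ always equals the sum of $\prod_fD(h(f))^{\mu(f)}$ over the surviving $h$ with $h(\bar u)=\bar a$. Taking expectations gives (1).

**Only-If.** A *target* $(D,t,\bar a,\nu)$ consists of a legal database with its multiplicities ignored, a witness function, a tuple, and a number $\nu(f)\in\mathbb N$ for each fact that holds in a bag-valued relation. A *map from $Q$* to this target is a witness-respecting $h:U\to D$ with
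$$h(\bar u)=\bar a\qquad\text{and}\qquad \nu(f)=\sum_{h(f_0)=f}\mu(f_0)\ \text{ for all such } f.$$

Give these facts arbitrary multiplicities $z_f\ge1$. The database stays legal. By Lemma 5.1, $Q^D(\bar a)$ is a polynomial in the $z_f$, and the coefficient of $\prod_f z_f^{\nu(f)}$ is the number of maps from $Q$. If $Q\equiv_\Sigma Q'$, the two queries therefore have equally many maps to every target.

Call a set $S$ of elements of $D$ *closed* if it contains the constants and the selected witnesses of all triggers of the induced database $D[S]$. In that case $D[S]$ is legal and inherits a witness function. Intersections of closed sets are closed.

Call a map *generating* if its image lies in no proper closed set. Every map is a generating map to exactly one restriction of its target to a closed set. By induction on the number of elements of the target, $Q$ and $Q'$ have equally many generating maps to every target.

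The identity is a generating map from $Q'$ to $(U',s',\bar u',\mu')$. So there is a generating map $g:U\to U'$ and, symmetrically, a generating map $g':U'\to U$.

Two witness-respecting homomorphisms with the same source and target agree on a closed set. Hence generating maps, and so also $e=g'\circ g$, can be cancelled on the right. By finiteness, $e^{i+j}=e^i$ for some $i$ and some $j\ge1$, and therefore $e^j=\mathrm{id}$. The same argument applies to $g\circ g'$. Thus $g$ is an isomorphism from $U$ to $U'$. It carries $\bar u$ to $\bar u'$ and $\mu$ to $\mu'$. □

## Appendix B: Proof of Proposition 6.1

Let $A$ and $B$ be nonempty balanced databases with the majority property.

### B.1 Preparations

Add a unary relation for each sort, containing all its elements. This preserves both properties. A variable that occurs only in such subgoals is unconstrained, and it merely repeats rows, repeats columns, or scales a matrix.

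Next add a singleton relation for each distinguished element. This also preserves both properties. To see this, replace singleton subgoals by sort subgoals and move their non-head variables into the head, to the row part for balance or to $\bar Z$ for majority. Then restrict to the prescribed values.

The majority property implies the following statement.

> (∗) For a constant-free query with distinct head variables, a tuple is an answer provided that each of its restrictions to at most two positions extends to an answer.

This is clear for heads of length at most two. For a longer head, apply induction with one position projected away. It shows that the tuple can be made an answer by changing any one chosen position. Apply the majority property to the first three positions.

Consider functions of at most $k$ variables, defined on both $A$ and $B$. Call such a function *invariant* if, viewed as a function of $k$-tuples, it is constant on each final color class. The color of a tuple determines the colors of its permutations, so the placement of the variables is immaterial.

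The multiplicity of an atom is invariant by Step 2 of the algorithm. Invariance is preserved by pointwise operations. Since the coloring is stable, it is also preserved by summing over a variable.

Let $C$ be a constant-free query body in which every variable has a sort subgoal. For a set $X$ of its variables, write $C_X$ for the multiplicity function of the query with body $C$ and head $X$.

### B.2 Supports Are Invariant

For each $X$ with $|X|\le k$, start with the set $T_X$ of assignments to $X$ that satisfy all subgoals whose variables lie in $X$. Whenever $Y=X\cup\{v\}$ has size at most $k$, delete

- from $T_X$ the assignments with no extension in $T_Y$, and
- from $T_Y$ the assignments whose restriction is not in $T_X$.

Run these steps simultaneously on $A$ and $B$ until nothing changes. Each step uses only projection and conjunction. Hence the indicator of each $T_X$ is invariant, and for nonempty $X$ the set $T_X$ is the set of answers of a CQ query.

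No restriction of a satisfying assignment of $C$ is ever deleted. We show the converse in either database. Call a partial assignment *good* if all its restrictions to at most two variables survive. Every surviving assignment is good.

Let $\alpha$ be good on $Y$, and let $v\notin Y$. If $Y$ is empty, stability gives a good extension to $v$. Otherwise consider the query with head $Y$ given by
$$\exists v\ \bigwedge_{y\in Y}T_{\{y,v\}}(y,v).$$
Since $k\ge3$, a restriction of $\alpha$ to at most two variables has a surviving extension to $v$. That value of $v$ has a surviving extension to each remaining $y$ separately. So the restriction extends to an answer of the displayed query. By (∗), $\alpha$ itself is an answer, and it therefore has a good extension to $v$.

Continuing in this way gives a good total assignment. For each subgoal, its restrictions to at most two variables of that subgoal extend to assignments that satisfy the subgoal. By (∗), it satisfies the subgoal. Thus $T_X$ is exactly the support of $C_X$.

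### B.3 Multiplicities Are Invariant

We show that $C_X$ is invariant for all $|X|\le k$, by induction on the number of subgoals other than sort subgoals. If there are none, $C_X$ is a product of sort indicators and sort sizes.

Otherwise write $C=C'\wedge\beta$, where the subgoal $\beta$ has variable set $Y$ with $|Y|\le r$. For every variable $v$ and for $D\in\{A,B\}$,
$$C_{\{v\}}=\sum_{Y\setminus\{v\}}C'_{Y\cup\{v\}}\cdot D(\beta).\tag{2}$$
This expression uses at most $k$ variables, so $C_{\{v\}}$ is invariant. Summing over $v$ shows that $C_\emptyset$ is invariant.

Now use induction on the size of the head. Let $X$ be nonempty, with $v\notin X$ and $|X|<k$. The matrix $C_{X\cup\{v\}}$ is block-rank-1, with row sums $C_X$ and column sums $C_{\{v\}}$. An entry of a positive rank-one block is its row sum times its column sum, divided by the total of the block. Hence, on the support,
$$C_{X\cup\{v\}}(\bar a,e)=\frac{C_X(\bar a)\,C_{\{v\}}(e)}{\sum_{e':\,(\bar a,e')\in T_{X\cup\{v\}}}C_{\{v\}}(e')}.\tag{3}$$
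By Section B.2 and induction, this function is invariant.

The deletion procedure and equations (2) and (3) also compute $C_\emptyset$ in polynomial time. All table entries are multiplicities, so they have polynomially many bits. Constants and a prescribed head tuple can be expressed by singleton relations. This proves the second claim of the proposition.

### B.4 From Multiplicities to Isomorphism

Suppose that the algorithm accepts. Then $A$ and $B$ share a color, so $C_\emptyset$ has the same value on both, for every $C$. In particular, their sorts have equal sizes. By Möbius inversion over identifications of variables, keeping duplicate subgoals, the sums over *injective* assignments also agree.

Take one variable for each element of $A$. For an injective sort-preserving assignment $g$ into $D\in\{A,B\}$, let
$$w(g)=(D(g(\beta)))_\beta,$$
where $\beta$ ranges over all atoms on these variables. The body with $m_\beta$ copies of each $\beta$, in addition to the sort subgoals, has injective sum $\sum_g\prod_\beta w(g)_\beta^{m_\beta}$.

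Thus the two finite multisets of vectors $w(g)$ have the same moments of all orders. By polynomial interpolation they are equal. Some injection $g:A\to B$ therefore has $w(g)=w(\mathrm{id}_A)$, and this $g$ is an isomorphism. □

## Appendix C: Proof of Theorem 7.1

Two variables of a query are *adjacent* if they occur in a common subgoal.

**Lemma C.1.** *Let a query have head $(\bar X,\bar Y)$, possibly with repeated variables or constants, and let $W$ be a set of its variables. Suppose that, in satisfying assignments on $D$, the values of $W$ are determined by those of $\bar X$ and also by those of $\bar Y$. Suppose further that every path from $\bar X$ to $\bar Y$, including those of length zero, meets $W$. Then the matrix of the query on $D$ is block-rank-1.*

*Proof.* Fix the values of $W$. The remaining sum factors into a function of the row and a function of the column. Different values of $W$ contribute to disjoint sets of rows and to disjoint sets of columns. □

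Condition (b) fails exactly when the level graph has a nonempty walk that starts and ends at marked levels and never uses an edge twice in succession. Call such a walk *bad*.

**If.** Assume (a) and (b). Chase a query $Q(\bar X,\bar Y)$ with the fds, keeping duplicate subgoals. This preserves its matrix on every legal database.

A step within a subgoal, from attribute $A$ to attribute $B$, is *down*, *flat* or *up* according as the level of $A$ is above, equal to, or below that of $B$. Let $X^*$ and $Y^*$ be the sets of variables reachable from $\bar X$ and from $\bar Y$ by down and flat steps. Both parts of the head determine $W=X^*\cap Y^*$.

Suppose that some path from $X^*$ to $Y^*$ avoids $W$, and take a shortest one. It has positive length, its first step is up, and its last step is down. So it contains an up step, followed by zero or more flat steps, followed by a down step.

At each inner variable of this segment, record the attribute at which the path arrives and the attribute from which it leaves. These attributes form a walk in the level graph between two marked levels. We check that the walk is bad.

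The two attributes of a flat step differ, because they hold different variables. Suppose that the path arrives at a variable and leaves it at the same attribute $A$. Both neighboring variables occur at attributes determined by $A$. Since the query is chased, the two subgoals agree on those attributes. The neighbors then share a subgoal, so the path can be shortened, a contradiction.

The walk is therefore bad, contrary to (b). Hence Lemma C.1 applies.

**Only-If.** Suppose that (a) fails for attributes $A$ and $B$. Take a tuple $t_0$. Let $t_1$ agree with it exactly on the closure of $A$, and let $t_2$ agree with it exactly on the closure of $B$, using fresh values elsewhere. These three tuples form a legal database. Its projection on $(A,B)$ is not rectangular.

Suppose that (a) holds and there is a bad walk. Form subgoals $\alpha_0,\dots,\alpha_m$, where $m\ge1$, one for each visit to a level. Let consecutive subgoals share one variable, at the two attributes by which the walk passes through the intervening sort. All other variables are distinct. Let $X$ and $Y$ be variables at lowest attributes of $\alpha_0$ and $\alpha_m$, respectively.

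Take three disjoint copies of this body, regarded as facts. Identify copies 0 and 1 on the attributes of $\alpha_0$ strictly below the first level of the walk. Identify copies 0 and 2 on the attributes of $\alpha_m$ strictly below the last level.

Because the walk is bad, distinct facts agree on an attribute only through these identifications. The identified attribute sets are closed under the fds by (a), so the database is legal.

Write $x_i,y_i$ for the values of $X,Y$ in copy $i$. The query with this body and head $(X,Y)$ has the answers $(x_0,y_0)$, $(x_0,y_1)$ and $(x_2,y_0)$. Setting $X=x_2$ forces each successive subgoal into copy 2. So $(x_2,y_1)$ is not an answer, and rectangularity fails. □

## Appendix D: Proof of Theorem 7.2

It is undecidable whether the counters of a deterministic two-counter machine, started at zero, stay bounded. Indeed, such a machine can simulate a Turing machine while counting its steps [23]. We encode the counter values $i,j$ as $2^i3^j$, and we call the counters 2 and 3.

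We construct a set $\Sigma$ that is unbalanced iff the run is bounded. There are four sorts: cells, points, left labels and right labels. There are two cell constants, $\mathsf{start}$ and $\mathsf{end}$. We write $\bot$ for $\mathsf{start}=\mathsf{end}$.

**Cells.** The binary relations $s,m_2,m_3$ on cells have fds in both directions. There is a unary relation $\mathit{low}$, and a unary relation $a_q$ for each state $q$, with $q_0$ the initial state. Write $s^j$ for an $s$-path of length $j$. For $p\in\{2,3\}$ and all states $q$, include
$$s(U,\mathsf{start})\to\bot,\qquad s(\mathsf{end},U)\to\bot,$$
$$s(\mathsf{start},U)\to m_p(\mathsf{start},\mathsf{start})\wedge a_{q_0}(U),$$
$$m_p(U,V)\wedge s(U,U')\wedge s^p(V,V')\to m_p(U',V'),$$
$$a_q(U)\to \mathit{low}(U),\qquad s(U,V)\wedge \mathit{low}(V)\to \mathit{low}(U),$$
$$\mathit{low}(U)\wedge m_3(U,V)\wedge s^j(V,\mathsf{end})\to\bot\qquad(j=0,1,2).\tag{4}$$

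If state $q$ increments counter $p$ and moves to $q'$, include
$$a_q(U)\wedge m_p(U,V)\to a_{q'}(V).$$
If it decrements counter $p$ and moves to $q'$, or moves to $q''$ when that counter is zero, include
$$a_q(V)\wedge m_p(U,V)\to a_{q'}(U),$$
$$a_q(W)\wedge m_p(U,V)\wedge s^j(V,W)\to a_{q''}(W)\qquad(0<j<p).$$

Some model of these rules has an $s$-path from $\mathsf{start}$ to $\mathsf{end}$ iff the run is bounded. If all codes in the run are at most $b$, take a path of length $3(b+1)$. Interpret $m_p$ as multiplication by $p$, interpret $a_q$ by the run, and let $\mathit{low}$ hold at the positions up to $b$.

Conversely, suppose that the run is unbounded and there is a path of length $n\ge1$. The rules derive multiplication along the path, and they follow the run while its codes are at most $n$. The first code that is at least $\lfloor n/3\rfloor$ is at most $n$. Hence $\mathit{low}$ holds at position $\lfloor n/3\rfloor$, which violates (4).

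**Points.** Add relations $\mathit{over}(X,U)$, $\mathit{left}(X,Y)$ and $\mathit{right}(X,Z)$, from points to cells, left labels and right labels. Each has key $X$. Add a relation $e(X,X',U,U')$, with fds between the points $X$ and $X'$ in both directions, and include
$$e(X,X',U,U')\to \mathit{over}(X,U)\wedge \mathit{over}(X',U')\wedge s(U,U'),$$
$$\mathit{left}(X,Y)\to \mathit{over}(X,\mathsf{start}),\qquad \mathit{right}(X,Z)\to \mathit{over}(X,\mathsf{end}).$$

**Bounded run.** Put three disjoint $e$-paths over an $s$-path from $\mathsf{start}$ to $\mathsf{end}$. Label their ends $(y_0,z_0)$, $(y_0,z_1)$ and $(y_1,z_0)$. This database is legal. The query that returns the two labels of an $e$-path of this length is not rectangular, so $\Sigma$ is unbalanced.

**Unbounded run.** Let $Q(\bar X,\bar Y)$ have an answer on a legal $D$. Chase it with $\Sigma$. The chase succeeds. It preserves the matrix, because all dependencies are full and all relations are set valued.

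Group the terms of the chased query into *blocks*. Cells are grouped by connectivity under $s,m_2,m_3$, points by connectivity under $e$, and each label forms its own block. In satisfying assignments, the value of one term determines the values of its whole block. Blocks containing a constant therefore have fixed values.

A point block is a directed path or cycle, and it lies over at most one cell block. A left label can occur only at the first point of a path, and a right label only at the last. Both cannot occur in one block, since $D$ has no $s$-path from $\mathsf{start}$ to $\mathsf{end}$. If either occurs, the underlying cell block contains a constant.

Now remove the blocks that contain constants. Each point block is adjacent to at most one other block, whose values it determines. There are no other adjacencies between blocks. Thus the blocks form a disjoint union of stars, in which every leaf determines its center.

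Let $W$ consist of the variables in

- the blocks that contain constants,
- the centers of the stars that meet both $\bar X$ and $\bar Y$, and
- the blocks that meet both $\bar X$ and $\bar Y$.

Each part of the head determines $W$, and every path between the two parts meets $W$. By Lemma C.1 the matrix is block-rank-1. Hence $\Sigma$ is balanced. □
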